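# A short convergence proof for the proximal bundle method

Claude

*Autonomous unpublished manuscript*

We give a short proof of the convergence theorem of Correa and Lemaréchal for the proximal bundle method, applied to a finite closed convex function on a Hilbert space. The proof needs one identity and one inequality for null-steps. If the center moves infinitely often and the stepsizes have a divergent sum, the objective values tend to the infimum. If moreover the space is finite-dimensional, the stepsizes are bounded and a minimum point exists, the centers converge to such a point. If the center stops moving, it is optimal provided that the computed subgradients are bounded, which is automatic in finite dimension. The original statement omits this proviso, and an example in $\ell^2$ shows that it is false without it.

*AMS Subject Classification:* 65K05, 90C25.

*Key words:* Convex minimization, proximal bundle method, null-steps, aggregation, global convergence.

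## Introduction

A basic convergence result for bundle methods is Theorem 4.4 of R. Correa and C. Lemaréchal [1]. It asks only three inequalities of the models, and it does not assume that a minimum exists. We prove it here from two facts: (i) an identity obtained by completing a square, and (ii) an inequality which accounts for a null-step in one line. The proof uses no approximate subdifferential, no proximal point or Moreau envelope of the objective, no dual subproblem, and no lemma on perturbed or recurrent sequences.

Aggregation and the underlying estimates go back to K.C. Kiwiel [5, 6], and textbook proofs are given in [4, 11]. More recently, Y. Du and A. Ruszczyński [3], M. Díaz and B. Grimmer [2], and F.-Y. Liao and Y. Zheng [7] have reworked the analysis to obtain rates. Our ingredients come from this literature. The contribution is a more economical way of combining them, which is compared with these works at the end of Section 2.

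One assertion of [1] needs a correction in infinite dimension. To show that a center which never moves is optimal, [1] applies the local Lipschitz property of the objective along a sequence known only to be bounded. We make the required boundedness of subgradients explicit, and Section 3 shows that the assertion fails without it. Everything else in the theorem, including all of it in finite dimension, is proved under the original assumptions. An oversight in [1] was already reported, with a counterexample, in a note on locally Lipschitzian functions by G. Pritchard, G. Gürkan and A.Y. Özge [10]. We know that note only by its title and abstract, and claim no priority on this point.

## 1. Basic results

Throughout, $X$ is a real Hilbert space, $f:X\to\mathbb R$ is closed and convex, and $\bar f:=\inf f\geqslant-\infty$. An oracle returns the value of $f$ and one subgradient at any given point. We study Algorithm 4.1 of [1].

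**Algorithm 1.1.** The data are $x_1\in X$, $m\in\,]0,1[$ and positive stepsizes $\{t_n\}$. Initially $n=k=1$.

*Step 1.* Select a convex model $\varphi^k:X\to\mathbb R$, and let $y^k$ minimize $\varphi^k+\frac1{2t_n}\|\cdot-x_n\|^2$. Equivalently,
$$\gamma^k:=(x_n-y^k)/t_n\in\partial\varphi^k(y^k).$$

*Step 2.* Obtain $f(y^k)$ and $g^k\in\partial f(y^k)$ from the oracle. If
$$f(x_n)-f(y^k)\geqslant m[f(x_n)-\varphi^k(y^k)],\tag{1.1}$$
make a *descent-step*: put $x_{n+1}=y^k$ and replace $n$ by $n+1$. Otherwise the iteration is a *null-step*.

*Step 3.* Replace $k$ by $k+1$ and return to Step 1.

Iteration $k$ produces two affine functions, the *aggregate* and the *cut*:
$$l^k(z):=\varphi^k(y^k)+\langle\gamma^k,z-y^k\rangle,\qquad c^k(z):=f(y^k)+\langle g^k,z-y^k\rangle .$$
The models are subject to conditions (4.7)–(4.9) of [1], namely
$$\varphi^k\leqslant f\quad\text{for all }k,\tag{1.2}$$
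$$\varphi^{k+1}\geqslant\max\{l^k,c^k\}\quad\text{if iteration }k\text{ is a null-step.}\tag{1.3}$$
In particular, $l^k\leqslant\varphi^k\leqslant f$.

When discussing iteration $k$, we write $x$ and $t$ for its center and stepsize, and set $q(z):=\|z-x\|^2/(2t)$. The *gap* and the *model error* are
$$w_k:=f(x)-\varphi^k(y^k)-q(y^k),\qquad e_k:=f(y^k)-\varphi^k(y^k)\geqslant0 .$$

**Lemma 1.2.** *For all $k$ and all $z\in X$,*
$$l^k(z)+q(z)=f(x)-w_k+\frac1{2t}\|z-y^k\|^2.\tag{1.4}$$
*Under* (1.2) *it follows that*
$$\|y^k-z\|^2\leqslant\|x-z\|^2+2t\,[f(z)-f(x)+w_k],\tag{1.5}$$
$$\|y^k-x\|^2\leqslant2t\,w_k.\tag{1.6}$$

**Proof.** Add the expansion $q(z)=q(y^k)-\langle\gamma^k,z-y^k\rangle+\|z-y^k\|^2/(2t)$ to the definition of $l^k(z)$; this is (1.4). The inequality $l^k\leqslant f$ then gives (1.5), and $z=x$ gives (1.6). □

Thus $0\leqslant w_k\leqslant f(x)-\varphi^k(y^k)$. The two outcomes of the test (1.1) therefore imply
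$$m\,w_k\leqslant f(x)-f(y^k)\quad\text{at a descent-step},\tag{1.7}$$
$$(1-m)\,w_k\leqslant e_k\quad\text{at a null-step}.\tag{1.8}$$

## 2. Convergence of the bundle method

To treat null-steps, we write the maximum in (1.3) as $l^k+(c^k-l^k)^+$, where $a^+:=\max\{a,0\}$. The decrease of the gap then controls both the displacement of the trial point and the model error.

**Proposition 2.1.** *Assume* (1.2), (1.3), *and suppose that all iterations from some index on are null-steps. Then $\{y^k\}$ is bounded. If $\{g^k\}$ is also bounded, then $e_k\to0$.*

**Proof.** For large $k$, the center $x$ and the stepsize $t$ are fixed. Put $d^k:=y^{k+1}-y^k$ and evaluate
$$\varphi^{k+1}+q\geqslant(l^k+q)+(c^k-l^k)^+$$
at $y^{k+1}$. The left side equals $f(x)-w_{k+1}$, so (1.4) yields
$$w_k-w_{k+1}\geqslant\frac1{2t}\|d^k\|^2+\big(e_k+\langle g^k-\gamma^k,d^k\rangle\big)^+.\tag{2.1}$$
Hence the nonnegative numbers $w_k$ are eventually nonincreasing, and both terms on the right of (2.1) tend to $0$. By (1.6), $\{y^k\}$ and $\{\gamma^k\}$ are bounded. If $\{g^k\}$ is bounded, the scalar product in (2.1) tends to $0$ with $d^k$, and so does $e_k$. □

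Since $\{y^k\}$ is bounded, the condition on $\{g^k\}$ holds whenever $f$ is bounded on bounded sets. Indeed, for $g^k\ne0$ the subgradient inequality gives
$$\|g^k\|\leqslant f(y^k+g^k/\|g^k\|)-f(y^k).$$
In particular the condition always holds in finite dimension, because $f$ is continuous.

**Theorem 2.2.** *Let Algorithm* 1.1 *be run with models satisfying* (1.2), (1.3).

(i) *Suppose that there is a last center $x$. Then $x$ minimizes $f$, provided that $\{g^k\}$ is bounded. This proviso is automatic if $X$ is finite-dimensional, or more generally if $f$ is bounded on bounded sets.*

(ii) *If $n\to\infty$ and $\sum t_n=+\infty$, then $f(x_n)\to\bar f$.*

(iii) *In case* (ii), *suppose also that $X$ is finite-dimensional, $\{t_n\}$ is bounded and $f$ has a minimum point. Then $\{x_n\}$ converges to a minimum point.*

**Proof.** (i) Proposition 2.1 and (1.8) give $w_k\to0$, hence $y^k\to x$ by (1.6). In the limit, (1.5) reads $0\leqslant f(z)-f(x)$, for every $z$.

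(ii) At the descent-step leading from $x_n$ to $x_{n+1}$, (1.5) and (1.7) give
$$\|x_{n+1}-z\|^2\leqslant\|x_n-z\|^2+2t_n\Big[f(z)-f(x_n)+\frac{f(x_n)-f(x_{n+1})}m\Big].\tag{2.2}$$
By (1.7), $f(x_n)$ decreases to a limit $f_\infty$. If $f_\infty=-\infty$, there is nothing to prove. Otherwise the bracket in (2.2) tends to $f(z)-f_\infty$. If this number were negative, summing (2.2) would give $\|x_n-z\|^2\to-\infty$, since $\sum t_n=+\infty$. So $f_\infty\leqslant f(z)$ for every $z$.

(iii) Let $T:=\sup t_n$. For every minimum point $z$, (2.2) shows that
$$V_n(z):=\|x_n-z\|^2+\frac{2T}m\,[f(x_n)-\bar f]$$
is nonincreasing in $n$. Thus $\{x_n\}$ is bounded and has a cluster point $\bar x$, which minimizes $f$ by (ii) and closedness. The monotone sequence $V_n(\bar x)$ has a subsequence tending to $0$. It therefore tends to $0$, and $x_n\to\bar x$. □

This completes the proof. Some related results follow from the same formulae.

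**Remark 2.3.** (a) Without finite dimension, (iii) holds with weak convergence, by Opial's argument [8]. The bounded sequence $\{x_n\}$ has weak cluster points, and these minimize $f$ because $f$ is weakly lower semicontinuous. If $z,z'$ are two of them, then $V_n(z)-V_n(z')$ converges, hence so does $\langle x_n,z-z'\rangle$. Its limit is both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$.

(b) The proof of Proposition 2.1 does not use the test (1.1). If $p$ minimizes $f+q$, then (1.5) with $z=p$, together with $(f+q)(p)\leqslant(f+q)(y^k)$, gives $\|y^k-p\|^2\leqslant2te_k$. For bounded $\{g^k\}$, we thus recover Proposition 4.3 of [1].

(c) The choice $\varphi^k=f$ makes every iteration a descent-step, so (ii) and (iii) cover the prox-iteration. For this purpose $f$ may be any proper closed convex function, the argument starting from $x_2\in\operatorname{dom}f$.

We now compare this proof with the earlier ones. The identity (1.4) is (4.11) of [1], where the null-step technique is attributed to [6]. The gap $w_k$ is a standard quantity [4, Chapter XV], [2]. The summation in (ii) is that of [1, Proposition 1.2]. The monotonicity of $V_n$ is a one-step form of the bound [11, (7.64)], as quoted in [2, 3].

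For null-steps, the closest arguments are [1, Proposition 4.3] and [7, Lemmas 1–3]. They use the aggregate to bound $\|d^k\|$. They then use the cut in a second estimate, which bounds $e_{k+1}$ by comparing the values of $f$ at two consecutive trial points. Inequality (2.1) replaces both estimates and needs no such comparison.

The other usual route [2, 3] computes the optimal value of the subproblem with two affine pieces, for instance through its dual. That computation also becomes unnecessary. Applying Cauchy–Schwarz in (2.1) and minimizing over $\|d^k\|$ gives, for $g^k\neq\gamma^k$,
$$w_k-w_{k+1}\geqslant\frac12\min\Big\{e_k,\ \frac{e_k^2}{t\,\|g^k-\gamma^k\|^2}\Big\},$$
which is the estimate behind [3, Lemma 2].

To reach optimality, [1] identifies the limit of $\{y^k\}$ with a proximal point, rewrites descent-steps as approximate subgradient steps, and uses a lemma on summable perturbations. The papers [2, 3, 7] go through the Moreau envelope and assume that a minimum exists; in return they obtain overall rates, which we do not seek. Here all three conclusions are read off from (1.5).

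## 3. The infinite-dimensional case

In infinite dimension, a continuous convex function may be unbounded on a ball. The next result shows that this can stall the algorithm. Theorem 4.4 of [1] is therefore false as printed, and the proviso in Theorem 2.2(i) cannot be deleted.

**Proposition 3.1.** *There exist a finite closed convex function $f$ on $\ell^2$, an oracle, and models satisfying* (1.2), (1.3), *with the following property. For every $m\in\,]0,1[$, Algorithm* 1.1 *started with $x_1=0$, $t_1=1$ makes only null-steps, although $0$ does not minimize $f$.*

**Proof.** Let $\{b_j\}$ be the canonical basis. For $j=1,2,\ldots$ in turn, list the points
$$\cos\frac{i\pi}{2j^2}\;b_j+\sin\frac{i\pi}{2j^2}\;b_{j+1},\qquad i=0,\ldots,j^2-1,$$
and call the resulting sequence $\{u_k\}$. These are distinct unit vectors with nonnegative coordinates, and they tend weakly to $0$. Put $\varepsilon_k:=1-\langle u_k,u_{k+1}\rangle\in\,]0,1]$. The $j$th block contributes $j^2$ such numbers, each equal to $1-\cos(\pi/(2j^2))\leqslant2/j^4$. Hence $S:=\sum\varepsilon_k$ is finite.

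Set $a_k:=-1-\sum_{i\geqslant k}\varepsilon_i\in[-1-S,-1]$ and define
$$l^k(z):=a_k-\langle u_k,z\rangle,\qquad c^k(z):=\frac{2+S}{\varepsilon_k}\,\big(\langle u_k,z\rangle-1\big),$$
$$f(z):=\sup_{k\geqslant1}\ \max\{-\langle u_1,z\rangle,\ l^k(z),\ c^k(z)\}.$$
We will check that $l^k$ and $c^k$ are the aggregates and cuts of the run.

The function $f$ is closed and convex. It is finite because, for fixed $z$, we have $l^k(z)\leqslant\|z\|$ for all $k$ and $c^k(z)\leqslant0$ for large $k$. All the $l^k$ and $c^k$ are at most $-1$ at the points $0$ and $u_1/2$. Hence $f(0)=0$ and $f(u_1/2)=-1/2$, so $0$ is not a minimum point.

At $u_k$, every affine function in the definition of $f$ is nonpositive, and $c^k$ vanishes. Thus $f(u_k)=0$, and the oracle may return $c^k$ as the cut at $u_k$.

Take $\varphi^1:=l^1$ and $\varphi^{k+1}:=\max\{l^k,c^k,l^{k+1}\}$; these models satisfy (1.2). We have
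$$l^{k+1}(u_{k+1})=l^k(u_{k+1})=a_{k+1}-1\geqslant-2-S=c^k(u_{k+1}).$$
So for every $k$ the piece $l^k$ of $\varphi^k$ is active at $u_k$, and $-u_k\in\partial\varphi^k(u_k)$. As long as the center is $0$, Step 1 therefore returns $y^k=u_k$ with aggregate $l^k$, and (1.3) holds. Finally,
$$f(0)-f(u_k)=0<m(1-a_k)=m[f(0)-\varphi^k(u_k)],$$
so the test (1.1) fails at every iteration. □

The example exploits the freedom that (1.2), (1.3) leave to the models. If instead $\varphi^{k+1}\geqslant\varphi^k$ after each null-step, as when all cuts are kept, the proviso in (i) holds in any Hilbert space. Indeed, for $j<k$ in the final run of null-steps we then have $l^j\leqslant\varphi^k$, and (1.4) gives
$$\|y^k-y^j\|^2\leqslant2t(w_j-w_k).$$
Thus $\{y^k\}$ converges strongly. A finite closed convex function on a Hilbert space is locally Lipschitzian [9], so $\{g^k\}$ is bounded.

## References

[1] R. Correa and C. Lemaréchal, "Convergence of some algorithms for convex minimization," *Mathematical Programming* 62 (1993) 261–275.

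[2] M. Díaz and B. Grimmer, "Optimal convergence rates for the proximal bundle method," arXiv:2105.07874 (2021).

[3] Y. Du and A. Ruszczyński, "Rate of convergence of the bundle method," arXiv:1609.00842 (2016).

[4] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II* (Springer, Berlin, 1993).

[5] K.C. Kiwiel, "An aggregate subgradient method for nonsmooth convex minimization," *Mathematical Programming* 27 (1983) 320–341.

[6] K.C. Kiwiel, "Proximity control in bundle methods for convex nondifferentiable minimization," *Mathematical Programming* 46 (1990) 105–122.

[7] F.-Y. Liao and Y. Zheng, "Revisiting proximal bundle methods: improved rates under Hölder smoothness," arXiv:2609.15806 (2026).

[8] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society* 73 (1967) 591–597.

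[9] R.R. Phelps, *Convex Functions, Monotone Operators and Differentiability. Lecture Notes in Mathematics No. 1364* (Springer, Berlin, 1989).

[10] G. Pritchard, G. Gürkan and A.Y. Özge, "A note on locally Lipschitzian functions," *Mathematical Programming* 71 (1995) 369–370.

[11] A. Ruszczyński, *Nonlinear Optimization* (Princeton University Press, Princeton, NJ, 2006).
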